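# STABLE MINIMA AND HIGHER ORDER OPTIMALITY CONDITIONS ON NON-ARCHIMEDEAN FIELDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal N$ be a Cauchy complete non-Archimedean ordered extension of $\mathbb R$ whose Hahn group $G$ is Archimedean. Over $\mathcal N$, an arbitrarily small smooth perturbation can leave a function without a minimizer on a closed box. We call a local minimum $k$-stable if perturbations that are small to order $k$ cannot do this. We determine the $k$-stable minima of functions that have a uniform Taylor expansion of order $k\ge2$ at the point. In one variable, it is necessary and sufficient that the first nonvanishing derivative be positive and of even order $l\le k$, and that $G$ be divisible by every prime less than $l$. Our remaining results concern real closed $\mathcal N$. We give a necessary and sufficient condition on the Taylor polynomial, in any number of variables and on any closed semialgebraic feasible set. An unconstrained local minimum with Milnor number less than $k$ is $k$-stable. For functions of two variables with uniform expansions of all orders, and for homogeneous polynomials, an unconstrained local minimum is stable of some order exactly when its Milnor number is finite.

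## 1. INTRODUCTION

Let $\mathcal N$ be a non-Archimedean ordered field that contains $\mathbb R$. We compare orders of magnitude as follows.

**Definition 1.1** ($\lesssim,\sim,\ll,\lambda,G$). For $a,b\in\mathcal N$, write $a\lesssim b$, or $a=O(b)$, if $|a|\le m|b|$ for some $m\in\mathbb N$. Write $a\sim b$ if $a\lesssim b$ and $b\lesssim a$, and $a\ll b$ if $m|a|<|b|$ for all $m\in\mathbb N$. The $\sim$-classes of nonzero elements form the Hahn group $G$, written additively, and the class map $\lambda$ is a valuation.

We assume throughout that $G$ is a subgroup of $\mathbb R$ and that $\mathcal N$ is Cauchy complete. The order topology then comes from the complete metric $e^{-\lambda(a-b)}$. We fix $d$ with $0<d\ll1$, so that $d^j\to0$. The basic examples are the real Laurent series, with $G=\mathbb Z$, and the Levi-Civita field, which has $G=\mathbb Q$ and is real closed.

Shamseddine and Zeidan [15, Theorems 4.1 and 4.2] established the higher derivative test for derivate differentiable functions on $\mathcal N$. Provided that some derivative is nonzero at a point, there is a local minimum at that point exactly when the first such derivative is positive and of even order. They later obtained second order conditions for constrained problems in several variables [16]. Bookatz and Shamseddine [2] and Shamseddine [12, 13] developed a calculus for weakly locally uniformly differentiable (WLUD) functions, with inverse and implicit function theorems at nondegenerate points. Over $\mathbb R$, Pham [10] recently characterized by Łojasiewicz inequalities when a point remains a local minimizer under perturbations with vanishing Taylor polynomial.

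The optimality conditions in these works decide whether a given point is a minimizer. A general perturbation, such as a small linear term, moves the minimizer, and one must first know that a minimizer still exists. Over $\mathbb R$ this follows from compactness. Over $\mathcal N$ it can fail. Existence is known for special classes, such as analytic functions on an interval of the Levi-Civita field [14] and quadratic programs that are feasible and bounded below [11].

In this paper we strengthen the derivative test so that it decides existence for all nearby problems, including at degenerate minima and for functions of finite smoothness. We assume that the Taylor expansion is uniform at the point, as it is for WLUD$^k$ functions. Example 2.5 shows that derivate differentiability alone is not enough.

Theorem 4.2 treats one variable over every field $\mathcal N$. In the necessary condition, the existence of a nonzero derivative becomes a conclusion. The sufficient condition yields minimizers of all small perturbations. The two conditions coincide once a divisibility property of $G$ is included.

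For real closed $\mathcal N$, Theorem 5.2 gives an exact criterion in $n$ variables under closed semialgebraic constraints. Theorems 6.1 and 6.2 relate the unconstrained criterion to the Milnor number. For instance, the minimum of $y_1^4+y_2^4$ is stable, whereas that of $(y_1^2+y_2^2)^2$ is not stable of any order.

Several ingredients are classical. The compactness argument in Proposition 3.4 is that of Kuratowski [9], brought into optimization by Furi and Vignoli [5]. The derivative bounds in Lemma 5.3 use a device of Yomdin and Gromov [6]. Section 6 draws on the theory of sufficient jets [8, 17].

**Remark 1.2.** We place the point under study at the origin and fix an integer $k\ge2$. For $y\in\mathcal N^n$ put $|y|=\max_i|y_i|$. Let $B(x,r)=\{y:|y-x|\le r\}$ and $B_\rho=B(0,\rho)$, where radii of boxes $B_\rho$ always lie in $(0,1]$. Let $\mathcal P_k$ be the space of polynomials of degree at most $k$, and let $\|P\|$ be the largest absolute value of a coefficient of $P$. The integer hidden in $\lesssim$ may vary from point to point. This does no harm, since $a\lesssim b$ implies $|a|\le|b|/d$. Lagrange interpolation on a rational grid shows that, for $P=\sum a_\alpha y^\alpha$,
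$$P\lesssim A\ \text{ on }B_\sigma\quad\Longrightarrow\quad a_\alpha\lesssim A\sigma^{-(\alpha_1+\dots+\alpha_n)}.\tag{1.1}$$
The results for maxima follow on replacing $f$ by $-f$.

## 2. STABLE MINIMA

In this section we define stability and show how a perturbation can destroy a minimum.

**Definition 2.1** (Regularity). An $\mathcal N$-valued function $f$, defined near $0\in\mathcal N^n$, is *$k$-regular* if there are polynomials $T_x\in\mathcal P_k$, for $x$ near $0$, such that for every $\epsilon>0$ in $\mathcal N$ there is $\delta>0$ with
$$|f(y)-T_x(y)|\le\epsilon|y-x|^k\qquad(x,y\in B_\delta).$$
The polynomial $T=T_0$ is unique. We call it the Taylor polynomial of $f$, and we call its derivatives of order at most $k$ at $0$ the derivatives of $f$ at $0$.

Polynomials are $k$-regular, as are functions that are WLUD$^k$ at $0$ in the sense of [13]. By the Taylor formula [15, Theorem 3.13], so is any $k$-times derivate differentiable function whose $k$th derivate functions at points near $0$ have a common Lipschitz constant.

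**Definition 2.2** (Small Perturbations). Let $\eta>0$. A function $h$ is *$(k,\eta)$-small* on $B_\rho$, or simply *$\eta$-small*, if for every $x\in B_\rho$ there is $p_x\in\mathcal P_k$ with
$$\|p_x\|\lesssim\eta,\qquad h(y)-p_x(y)\lesssim\eta|y-x|^k\quad(y\in B_\rho).$$

Such a function satisfies $h\lesssim\eta$ and $h(y)-h(x)\lesssim\eta|y-x|$. Finite sums of $\eta$-small functions are $\eta$-small. A polynomial $q$ of any degree with $\|q\|\lesssim\eta$ is $\eta$-small. Truncating $p_x$ about $x$ shows that a $(k,\eta)$-small function is $(l,\eta)$-small for $2\le l\le k$.

**Definition 2.3** (Stability). Let $X\subset\mathcal N^n$ be closed with $0\in X$, and put $X_\rho=X\cap B_\rho$.

1. The function $f$ has a *$k$-stable minimum* on $X$ at $0$ if there are $\rho,\eta>0$ such that $f\ge f(0)$ on $X_\rho$, and $f+h$ attains a minimum on $X_\rho$ for every $(k,\eta)$-small $h$ on $B_\rho$.
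2. The minimum is *strongly $k$-stable* if there is $c>0$ such that, for every sufficiently small $\rho$, we have $f(y)-f(0)\ge c|y|^k$ on $X_\rho$ and there is $\eta>0$ with the following property. For every $(k,\eta)$-small $h$ on $B_\rho$, the minimizers of $g=f+h$ on $X_\rho$ form a nonempty finite set, and each minimizer $z$ satisfies
$$g(y)-g(z)\ge c|y-z|^k\quad\text{for all }y\in X_\rho\text{ near }z.\tag{2.1}$$

When $X$ is not mentioned, $X=\mathcal N^n$.

Strong stability implies stability. It also controls the displacement of the minimizers: from $c|z|^k\le h(0)-h(z)$ we get $|z|^{k-1}\lesssim\eta/c$.

**Lemma 2.4.** *Let $g\ge0$ on $Y\subset B_1$, let $z\in\mathcal N^n$, and let $0<r\le1$. Suppose that for every integer $j\ge1$ there is $y_j\in Y$ with $|y_j-z|=r/j$ and $g(y_j)\lesssim\eta r^k$. Then there is a locally constant $(\eta/d)$-small function $h$ on $B_1$ such that $g+h$ has no minimum on $Y$.*

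*Proof.* Put $A=\eta r^k/d$. The sets $V_j=\{y:|y-y_j|\ll r\}$ are pairwise disjoint. Let $h=-(2-1/j)A$ on $V_j$ and $h=0$ elsewhere. If $h(x)\ne h(y)$, then $r\lesssim|y-x|$. Hence the constants $p_x=h(x)$ show that $h$ is $(\eta/d)$-small.

Since $g(y_j)\ll A$, for $y\in Y\cap V_j$ we have
$$(g+h)(y)\ge-(2-1/j)A>(g+h)(y_{j+1}).$$
At all other points of $Y$ we have $g+h\ge0>(g+h)(y_1)$. $\square$

The next example shows that a minimum certified by [15, Theorem 4.2] need not be stable, even when it is nondegenerate.

**Example 2.5.** For $j\ge2$ and $i\ge1$, put $r_j=d^{j^2}$, $A_j=r_j^2/d$ and
$$V_{ji}=\{y\in\mathcal N:|y-d^j-r_j/i|\ll r_j\}.$$
Let $b=-(2-1/i)A_j$ on $V_{ji}$ and $b=0$ elsewhere. Let $f(y)=y^2+b(y)$ on $[-1,1]$.

We first check that $f$ is derivate differentiable to every order. For each $m\ge0$, the function $b(y)y^{-m}$, with value $0$ at $0$, is Lipschitz, because $A_jd^{-jm}/r_j$ is bounded as $j$ varies. Consider the class of Lipschitz functions $\psi$ that have the following local forms. Near each $x\neq0$, $\psi$ is a rational function without a pole at $x$. Near $0$, $\psi=R_1+R_2b$, with $R_1,R_2$ rational and $R_1$ without a pole at $0$.

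For such $\psi$, the continuous extension of $(\psi(y)-\psi(x))/(y-x)$ again has these local forms. For small $\delta$ it is bounded and Lipschitz on each of the sets $|y-x|\le2\delta$ and $|y-x|\ge\delta$, hence on $[-1,1]$. So the class, which contains $f$, is closed under forming derivate functions.

We have $f'(0)=0$ and $f''(0)=2$. However,
$$f(y)-2d^jy+d^{2j}=(y-d^j)^2+b(y)$$
equals $-(2-1/i)A_j+O(dA_j)$ on $V_{ji}$ and is nonnegative outside $\bigcup_iV_{ji}$. Thus, for every $\rho$, the function $f(y)-2d^jy$ has no minimum on $B_\rho$ once $j$ is large.

## 3. LOCALIZATION AND EXISTENCE OF MINIMIZERS

In this section we reduce stability to statements about polynomials. We write $U_\sigma=\{y:|y|\lesssim\sigma\}$, which is an open set.

**Lemma 3.1.** *Let $f$ be $k$-regular and let $\eta>0$. For all sufficiently small $\rho$, the function $f-T$ is $\eta$-small on $B_\rho$ and satisfies $|f(y)-T(y)|\le\eta|y|^k$ there. Moreover, $f$ is $l$-regular for $2\le l\le k$, and its Taylor polynomial of order $l$ is the truncation of $T$.*

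*Proof.* Take $\delta\le1$ corresponding to $\epsilon=\eta$ in Definition 2.1. For $x\in B_\delta$ we have $T_x-T\lesssim\eta\delta^k$ on $B_\delta$, so $\|T_x-T\|\lesssim\eta$ by (1.1). The first assertion follows with $p_x=T_x-T$.

In particular, the coefficients of $T_x$ are bounded. Truncating $T_x$ about $x$ at degree $l$ therefore changes it by at most $M|y-x|^{l+1}$ on $B_\delta$, with $M\in\mathcal N$ independent of $x$. This gives the second assertion. $\square$

**Lemma 3.2** (Cutoff). *Let $u$ be $\eta$-small on $B_\rho$, put $\sigma=d\rho$, and suppose that $u\lesssim\eta\sigma^k$ on $U_\sigma$. Then the function equal to $u$ on $U_\sigma$ and to $0$ elsewhere is $\eta$-small on $B_1$.*

*Proof.* For $x\notin U_\sigma$ use the zero polynomial. If $y\in U_\sigma$, then $\sigma\ll|y-x|$, so $u(y)\lesssim\eta|y-x|^k$.

For $x\in U_\sigma$ keep $p_x$. Since $p_x\lesssim\eta\sigma^k$ on $B_\sigma$, (1.1) gives $p_x(y)\lesssim\eta|y|^k\sim\eta|y-x|^k$ for $y\notin U_\sigma$. $\square$

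**Lemma 3.3** (Localization). *Let $f$ be $k$-regular with $f(0)=0$, and let $\rho,c,\eta>0$. Suppose that $T(y)\ge c|y|^k$ on $X_\rho$. Suppose also that, for every $\eta$-small $u$ on $B_\rho$, the minimizers of $g=T+u$ on $X_\rho$ form a nonempty compact set and satisfy (2.1). Then $f$ has a strongly $k$-stable minimum on $X$ at $0$.*

*Proof.* We may assume $\eta\ll c$. Let $\rho'\le\rho$ be any radius for which Lemma 3.1 applies, and put $\sigma=d\rho'$. Then $f(y)\ge\frac c2|y|^k$ on $X_{\rho'}$.

Let $h$ be $\eta\sigma^k$-small on $B_{\rho'}$. Put $u=f-T+h$ on $U_\sigma$ and $u=0$ elsewhere. By Lemma 3.2, $u$ is $\eta$-small. The functions $f+h$ on $X_{\rho'}$ and $T+u$ on $X_\rho$ agree on $X\cap U_\sigma$, and their value at $0$ is $O(\eta\sigma^k)$. Outside $U_\sigma$ both are at least $\frac c3|y|^k$, which exceeds that value.

Hence the two functions have the same minimizers, all in $U_\sigma$. These are isolated by (2.1) and form a compact set, so there are finitely many. $\square$

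**Proposition 3.4** (Existence of Minimizers). *Let $Y\subset B_\rho$ be closed with $0\in Y$. Let $T\in\mathcal P_k$, let $u$ be $\eta$-small on $B_\rho$ with polynomials $p_x$, and put $g=T+u$ and $P_x=T+p_x$. Assume the following for all $x\in Y$ and $0<r\le1$, with $\epsilon=\eta r^k/d$.*

*(a) $P_x$ attains a minimum on $Y\cap B(x,r)$.*

*(b) If $v\in\mathcal N$ and $g\ge v-\epsilon$ on $Y$, then the set*
$$S=\{y\in Y\cap B(x,r):P_x(y)\le v+\epsilon\}$$
*is covered by finitely many boxes of radius $dr$ with centers in $Y$.*

*Then the minimizers of $g$ on $Y$ form a nonempty compact set.*

*Proof.* We construct points $y_j\in Y$, with $g(y_{j+1})\le g(y_j)$, such that
$$L_j=\{y\in Y:g(y)\le g(y_j)\}$$
is covered by finitely many boxes of radius $d^j$ centered in $Y$. Start with $y_0=0$ and the box $B_1$.

Suppose that $y_j$ and its boxes $B(x,r)$, with $r=d^j$, are given. For each box choose a minimizer of $P_x$ on $Y\cap B(x,r)$. Among these finitely many points and $y_j$, let $y_{j+1}$ have the least value $v$ of $g$.

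On each set $Y\cap B(x,r)$ we have $g-P_x\lesssim\eta r^k\ll\epsilon$, so $g\ge v-\epsilon$ there. On the rest of $Y$ we have $g>g(y_j)\ge v$. Thus (b) applies to each box. Since $L_{j+1}\subset L_j$ and $L_{j+1}\cap B(x,r)\subset S$, we obtain the required cover of $L_{j+1}$.

The sets $L_j$ are nonempty, closed and decreasing in a complete metric space, and they have finite covers whose mesh tends to $0$. By Kuratowski's theorem [9], their intersection $K$ is nonempty and compact. The closed sets $\{y\in K:g(y)\le g(y')\}$, for $y'\in K$, have the finite intersection property, so $g$ has a minimizer $z$ on $K$.

If $y\in Y\setminus K$, then $g(y)>g(y_j)\ge g(z)$ for some $j$. So the minimizers of $g$ on $Y$ form a nonempty closed subset of $K$. $\square$

## 4. HIGHER ORDER OPTIMIZATION IN ONE VARIABLE

In this section $n=1$, and $\mathcal N$ need not be real closed.

**Lemma 4.1.** *If $G=pG$ for every prime $p<l$, then every element of the real closure of $\mathcal N$ that has degree less than $l$ over $\mathcal N$ belongs to $\mathcal N$.*

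*Proof.* Let $L$ be an ordered extension of degree $m<l$, with Hahn group $G_L$. Both fields have residue field $\mathbb R$. Being complete of rank one, $\mathcal N$ is Henselian. For a finite extension of a Henselian field of residue characteristic $0$, the degree is the product of the ramification index and the residue degree [4]. Thus $m=(G_L:G)$. Hence $mG_L\subset G=mG$, which gives $G_L=G$ and $m=1$. $\square$

**Theorem 4.2** (Necessary and Sufficient Conditions in One Variable). *Let $f$ be a $k$-regular function of one variable. The following are equivalent.*

1. *$f$ has a $k$-stable minimum at $0$.*
2. *The derivatives $f'(0),\dots,f^{(k)}(0)$ are not all zero, the first nonzero one is positive and of even order $l$, and $G=pG$ for every prime $p<l$.*
3. *$f$ has a strongly $k$-stable minimum at $0$.*

*In that case the minimum is even strongly $l$-stable.*

*Proof.* We may assume $f(0)=0$. Clearly (3) implies (1).

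*(1) implies (2).* Let $\rho_0,\eta_0$ be as in Definition 2.3(1), and put $\eta=d\eta_0$. If $T=0$, then $0\le f(y)\le\eta|y|^k$ on some $B_r\subset B_{\rho_0}$. Lemma 2.4, with $z=0$ and $y_j=r/j$, then contradicts stability. So $T$ has a lowest term $ay^l$ with $a\ne0$. Since $f(y)/y^l\to a$ and $f\ge0$, the order $l$ is even and $a>0$.

Suppose that $G\ne pG$ for some prime $p<l$. Write $T'=y^{l-1}V$, where $V(0)>0$. Choose $\rho\le\rho_0$ such that $V>0$ on $B_\rho$ and Lemma 3.1 applies, and put $\sigma=d\rho$. There are arbitrarily small $b>0$ with $\lambda(b)\notin pG$. Define $Q$ by
$$Q(0)=0,\qquad Q'=y^{l-1-p}(y^p-b)V,$$
with $b$ so small that $\|Q-T\|\le\eta\sigma^k$.

By Lemma 3.2, the function $h$ equal to $Q-f$ on $U_\sigma$ and to $0$ elsewhere is $\eta$-small. Now $f+h\ge0$ on $B_{\rho_0}\setminus U_\sigma$, while $Q(y)<0$ for small $y>0$. A minimizer of $f+h$ must therefore be a nonzero critical point $z\in U_\sigma$ of $Q$. Then $z^p=b$, which contradicts $\lambda(b)\notin pG$.

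*(2) implies (3).* Strong $l$-stability implies strong $k$-stability. By Lemma 3.1 we may therefore assume $k=l$, so that $T=ay^l$ with $a>0$. Put $\eta=ad^{l+2}$, and let $u$ be $\eta$-small on $Y=B_1$. We verify the hypotheses of Proposition 3.4. Each $P_x$ has degree $l$ and leading coefficient $a+O(\eta)$.

Over the real closure, $P_x$ attains its minimum on a closed interval at an endpoint or at a root of $P_x'$. These roots lie in $\mathcal N$ by Lemma 4.1. This proves (a).

On the set $S$ in (b) we have $v-2\epsilon\le P_x\le v+\epsilon$. If $S$ contained $l+1$ points at mutual distances greater than $dr$, Lagrange's formula for the leading coefficient of $P_x-v$ would give
$$a\lesssim\epsilon/(dr)^l=ad,$$
which is false. A maximal family of such points is therefore finite, and the boxes of radius $dr$ about them cover $S$. This proves (b).

Thus the minimizers of $g=T+u$ form a nonempty compact set. At a minimizer $z$ write
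$$g(y)-g(z)=\sum_{j=1}^lb_j(y-z)^j+O(\eta|y-z|^l),\qquad b_l=a+O(\eta).$$
The lowest nonzero term dominates near $z$, so $|g(y)-g(z)|\ge\frac a2|y-z|^l$ there. Since $z$ is a minimizer, this is (2.1) with $c=a/2$. Lemma 3.3 completes the proof. $\square$

**Corollary 4.3.** *Let $f$ be a $k$-regular function of one variable with a local minimum at $0$. Over the Levi-Civita field, the minimum is $k$-stable if and only if $f^{(j)}(0)\ne0$ for some $1\le j\le k$. Over the real Laurent series, it is $k$-stable if and only if $f''(0)>0$.*

## 5. HIGHER ORDER OPTIMIZATION IN SEVERAL VARIABLES

In this section and the next, $\mathcal N$ is real closed. We use the following standard facts about semialgebraic sets and maps over such a field [1, 3].

- Images of semialgebraic sets under semialgebraic maps are semialgebraic. A semialgebraic subset of $\mathcal N$ is a finite union of points and intervals.
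- A continuous semialgebraic function attains a minimum on each nonempty closed bounded semialgebraic set. A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic function of one variable is $C^m$ outside a finite set, for each $m$, and has one-sided limits in $\mathcal N\cup\{\pm\infty\}$. The mean value theorems and Taylor's formula with Lagrange remainder hold for such functions under the usual smoothness hypotheses.

Let $X\subset\mathcal N^n$ be a closed semialgebraic set containing $0$.

**Definition 5.1** (Robust Test). A polynomial $T\in\mathcal P_k$ passes the *robust test of order $k$* on $X$ if there are $\rho,c>0$ with the following two properties.

(R1) $T(y)-T(0)\ge c|y|^k$ for all $y\in X_\rho$.

(R2) Let $P\in\mathcal P_k$ with $\|P-T\|\le c$, and let $z\in X_\rho$. If
$$P(y)-P(z)\ge-c|y-z|^k\quad\text{for all }y\in X_\rho,\tag{5.1}$$
then $P(y)-P(z)\ge c|y-z|^k$ for all $y\in X_\rho$ near $z$.

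Property (R1) is the usual sufficient condition of order $k$. Property (R2) requires that condition at every approximate minimizer of every nearby polynomial.

**Theorem 5.2** (Necessary and Sufficient Conditions in Several Variables). *Let $\mathcal N$ be real closed, let $X\ni0$ be closed and semialgebraic, and let $f$ be $k$-regular with Taylor polynomial $T$. The following are equivalent.*

1. *$f$ has a $k$-stable minimum on $X$ at $0$.*
2. *$T$ passes the robust test of order $k$ on $X$.*
3. *$f$ has a strongly $k$-stable minimum on $X$ at $0$.*

The main step is the following lemma. Its proof turns a long valley of approximate minimizers into a nearby polynomial that violates (R2).

**Lemma 5.3.** *Suppose that (R2) holds. Put $Y=X_\rho$ and $\eta=cd^{k+2}$. Then hypothesis (b) of Proposition 3.4 holds for every $\eta$-small $u$ on $B_\rho$.*

*Proof.* Let $x,r,\epsilon,v,S$ be as in (b). Put
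$$s=dr,\qquad \kappa=\epsilon/s^k=cd.$$
Each coordinate projection of $S$ is a finite union of points and intervals. If all these intervals have length at most $s$, then $S$ is a finite union of sets of diameter at most $s$, and (b) follows. Suppose instead that the $i$th projection contains an interval $J$ of length $s$.

*Step 1: minimization on slices.* Put
$$W(y)=P_x(y)+\epsilon r^{-2}\sum_{j=1}^n(y_j-x_j)^2,\qquad Y'=Y\cap B(x,(n+2)r).$$
For $t\in J$, let $\varphi(t)$ be the minimum of $W$ on $\{y\in Y':y_i=t\}$. Let $\gamma(t)$ be a minimizer, chosen semialgebraically.

On $S$ we have $W\le v+(n+1)\epsilon$. On $Y'$ we have $P_x=g+O(\eta r^k)\ge v-2\epsilon$, so
$$W(y)\ge v-2\epsilon+\epsilon|y-x|^2/r^2.$$
Each slice meets $S$, and $n+3\le(n+1)^2$. Consequently
$$\varphi(t)-v\lesssim\epsilon,\qquad|\gamma(t)-x|\le(n+1)r.\tag{5.2}$$

*Step 2: derivative bounds.* After finitely many points are removed, $J$ splits into open intervals on which $\gamma$ is $C^{k+1}$ and $\varphi',\dots,\varphi^{(k)}$ are monotone. As there are finitely many of these intervals, one of them, $J'$, has length $\sim s$. Let $J''$ consist of the points of $J'$ whose distances to both endpoints are $\sim s$.

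For $t\in J''$, let $\delta$ be half the distance from $t$ to the nearer endpoint. Then $t\pm\delta\in J''$. By monotonicity and the mean value theorem, $\varphi^{(j)}(t)$ lies between the difference quotients of $\varphi^{(j-1)}$ over $[t-\delta,t]$ and $[t,t+\delta]$. Induction from (5.2) gives
$$\varphi^{(j)}(t)\lesssim\epsilon/s^j=\kappa s^{k-j}\qquad(t\in J'',\ 1\le j\le k).\tag{5.3}$$

Let $t_0$ be the midpoint of $J'$, and let $s'\sim s$ be a quarter of its length. Put
$$\tau(t)=\sum_{j=1}^{k-1}\frac{\varphi^{(j)}(t_0)}{j!}(t-t_0)^j.$$
Taylor's formula gives
$$\varphi(t)-\varphi(t_0)-\tau(t)\lesssim\kappa|t-t_0|^k\qquad(|t-t_0|\le s').\tag{5.4}$$

*Step 3: violation of (R2).* Put $z=\gamma(t_0)$ and $P(y)=W(y)-\tau(y_i)$, so that $P(z)=\varphi(t_0)$. Since $k\ge2$, we have $P\in\mathcal P_k$ and $\epsilon r^{-2}\le\kappa$. Together with (5.3), this gives $\|P-T\|\lesssim\kappa\ll c$. We verify (5.1) for $y\in Y$ in two cases.

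Case 1: $|y-z|\le s'$. Then $y\in Y'$ by (5.2), and $|y_i-t_0|\le s'$. By (5.4),
$$P(y)-P(z)\ge\varphi(y_i)-\varphi(t_0)-\tau(y_i)\ge-c|y-z|^k.$$

Case 2: $|y-z|>s'$. Since $W\ge P_x$ and $g\ge v-\epsilon$, (5.2) gives
$$P(y)-P(z)\ge O(\epsilon)+O(\eta|y-x|^k)-\tau(y_i).$$
Each term on the right is $O(\kappa|y-z|^k)$. For the first term, use $\epsilon=\kappa s^k$. For the second, use $\eta|y-x|^k\lesssim\eta|y-z|^k+\eta r^k$ and $\eta r^k\le\epsilon$. For the third, use (5.3). So (5.1) holds in this case too.

On the other hand, $\gamma(t)\to z$ as $t\to t_0$, and $|\gamma(t)-z|\ge|t-t_0|$. For $0<|t-t_0|\le s'$, (5.4) yields
$$P(\gamma(t))-P(z)\lesssim\kappa|t-t_0|^k\ll c|\gamma(t)-z|^k.$$
This contradicts (R2). $\square$

*Proof of Theorem 5.2.* We may assume $f(0)=0$. Clearly (3) implies (1).

*(1) implies (2).* Let $\rho_0,\eta_0$ be as in Definition 2.3(1), and put $\eta=d\eta_0$. Suppose that the semialgebraic set $\{y\in X:T(y)<\eta|y|^k\}$ accumulates at $0$. Its image under $|\cdot|$ then contains an interval $(0,r]$. Taking $r$ small, we find $y_j\in X_{\rho_0}$ with $|y_j|=r/j$ and $0\le f(y_j)\le2\eta r^k$. By Lemma 2.4, this contradicts stability.

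Hence $T(y)\ge\eta|y|^k$ on $X_\rho$ for some $\rho\le\rho_0$, which we take so small that Lemma 3.1 applies. Put $\sigma=d\rho$ and $c=\eta\sigma^k$. Then (R1) holds.

Suppose that (R2) fails for $P$ and $z$. Setting $y=0$ in (5.1) gives $\eta|z|^k\le T(z)\lesssim c$. Thus $z\in U_\sigma$ and $P(z)\lesssim c$.

The function $w(y)=c\sum_i|y_i-z_i|^k$ is $c$-small. To see this, at $x$ use the polynomial $c\sum_i(\pm(y_i-z_i))^k$, with the signs of the $x_i-z_i$. Whenever $y_i-z_i$ has the opposite sign, $|y_i-z_i|\le|y_i-x_i|$.

Define $g=P-P(z)+w$ on $U_\sigma$ and $g=f$ on the rest of $B_{\rho_0}$. Then $g\ge0$ on $X_{\rho_0}$ by (5.1), and $g-f$ is $\eta$-small by Lemmas 3.1 and 3.2. The semialgebraic set
$$\{y\in X_\rho:P(y)-P(z)<c|y-z|^k\}$$
accumulates at $z$. So for some $0<r\le\sigma$ it contains points $y_j$ with $|y_j-z|=r/j$. These lie in $U_\sigma$ and satisfy $g(y_j)\lesssim\eta r^k$. Lemma 2.4 provides $h$ such that $g+h$ has no minimum on $X_{\rho_0}$, although $g+h-f$ is $\eta_0$-small. This is a contradiction.

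*(2) implies (3).* Let $\eta=cd^{k+2}$ and $g=T+u$, with $u$ an $\eta$-small function on $B_\rho$. Hypothesis (a) of Proposition 3.4 holds because $X_\rho$ is closed, bounded and semialgebraic. Hypothesis (b) holds by Lemma 5.3. So the minimizers of $g$ on $X_\rho$ form a nonempty compact set.

If $z$ is a minimizer, then
$$P_z(y)-P_z(z)=g(y)-g(z)+O(\eta|y-z|^k).$$
This identity shows first that $P_z$ satisfies (5.1), and then, by (R2), that $g$ satisfies (2.1) with constant $c/2$. Lemma 3.3 now applies. $\square$

**Remark 5.4.** The robust test is a first order statement about the coefficients of $T$ and of the polynomials defining $X$. By the Tarski–Seidenberg theorem, the Taylor polynomials of $k$-stable minima form a semialgebraic set. When all coefficients are real, the test may be carried out over $\mathbb R$.

## 6. STABILITY AND THE MILNOR NUMBER

In this section we give an algebraic criterion for $X=\mathcal N^n$. Let $\mathfrak m=(y_1,\dots,y_n)$, let $J(Q)$ be the ideal generated by the partial derivatives of $Q$, and put
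$$\mu_k(Q)=\dim_{\mathcal N}\mathcal N[y]/(J(Q)+\mathfrak m^k).$$
If $f$ is $k$-regular for every $k$, then it has a formal Taylor series $F$. Its *Milnor number* is $\mu=\dim_{\mathcal N}\mathcal N[[y]]/J(F)$. Its Taylor polynomial $T$ of order $k$ satisfies $\mu_k(T)\le\mu$.

**Theorem 6.1** (Sufficient Condition). *Let $\mathcal N$ be real closed, and let $f$ be $k$-regular with a local minimum at $0$. If $\mu_k(T)<k$, then the minimum is strongly $k$-stable.*

*Proof.* Assume $f(0)=0$. The inequality $\mu_k(Q)<k$ is a lower bound for the rank of a matrix that depends linearly on $Q$. So there is $b>0$ such that it holds for all $Q\in\mathcal P_k$ with $\|Q-T\|\le b$.

For such $Q$, two consecutive terms of $0=\mu_0(Q)\le\dots\le\mu_k(Q)$ are equal. Hence $\mathfrak m^j\subset J(Q)+\mathfrak m^{j+1}$ for some $j<k$. Applying this to the monomials $y_i^j$ gives $|y|^j\le C(|\nabla Q(y)|+|y|^{j+1})$ on $B_1$, with $C\in\mathcal N$ depending on $Q$. Therefore
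$$|y|^{k-1}\le2C|\nabla Q(y)|\quad\text{near }0.\tag{6.1}$$

Fix $c=db$. We claim that if $Q\in\mathcal P_k$ satisfies $Q(0)=0$, $\|Q-T\|\le b/2$ and $Q(y)\ge-c|y|^k$ near $0$, then $Q(y)\ge c|y|^k$ near $0$.

Suppose not. Let $\varphi(t)$ be the minimum of $Q$ on the sphere $\sum y_i^2=t^2$, and let $\gamma(t)$ be a semialgebraic choice of minimizer. As $t\to0^+$, we have $\varphi(t)/t^k\to a$ with $|a|\le c$, and $\gamma(t)/t\to v$ with $\langle v,v\rangle=1$. The quotient $\varphi'(t)/t^{k-1}$ also has a limit, which is $ka$ by Cauchy's mean value theorem.

The gradient $\nabla Q(\gamma(t))$ is a multiple of $\gamma(t)$, and $\langle\gamma,\gamma'\rangle=t$. Thus $\nabla Q(\gamma(t))=\varphi'(t)\gamma(t)/t$ for small $t$. For $\tilde Q(y)=Q(y)-a\langle v,y\rangle^k$ we obtain
$$t^{1-k}\nabla\tilde Q(\gamma(t))\to kav-kav=0.$$
Since $\|\tilde Q-T\|\le b$, this contradicts (6.1) for $\tilde Q$. The claim is proved.

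Because $f$ has a local minimum, $T(y)\ge-c|y|^k$ near $0$. The claim gives $T(y)\ge c|y|^k$ on some $B_\rho$. Now let $0<c'\le c$, and suppose that $\|P-T\|\le c'$ and that (5.1) holds with $c'$ at $z\in B_\rho$. Setting $y=0$ shows that $c|z|^k\lesssim c'$.

If $c'$ is small enough, this forces $|z|<\rho$ and $\|Q-T\|\le b/2$, where $Q(y)=P(z+y)-P(z)$. The claim then gives the conclusion of (R2). So $T$ passes the robust test with $\rho$ and $c'$, and Theorem 5.2 applies. $\square$

The bound $k\ge\mu+1$ cannot be lowered in general. For odd $\mu$, the polynomial $y_1^{\mu+1}+y_2^2+\dots+y_n^2$ has Milnor number $\mu$, and its Taylor polynomials of order $k\le\mu$ violate (R1).

**Theorem 6.2** (Two Variables and Homogeneous Polynomials). *Let $\mathcal N$ be real closed, and let $f$ be $k$-regular for every $k$, with a local minimum at $0$. Assume that $n=2$ or that $f$ is a homogeneous polynomial. Then the minimum is $k$-stable for some $k$ if and only if $\mu<\infty$.*

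*Proof.* Sufficiency follows from Theorem 6.1. Suppose that $f(0)=0$, that the minimum is $k$-stable, and that $\mu=\infty$. By Theorem 5.2, every polynomial with the same Taylor polynomial of order $k$ as $f$ has a strongly $k$-stable minimum. We contradict this by finding arbitrarily small perturbations with infinitely many minimizers.

*Case 1: $n=2$.* By (R1), $F\ne0$. Since $\mu=\infty$, the two partial derivatives of $F$ have a common irreducible factor $H$ in $\mathcal N[[y_1,y_2]]$. Along a Puiseux parametrization of a branch of $H=0$ over the algebraic closure, $F$ has derivative zero and hence vanishes. So $F=HE$, and $H$ divides both $E\,\partial_1H$ and $E\,\partial_2H$. One of the $\partial_iH$ has lower order than $H$, so $H$ divides $E$. Thus $F=H^2V$.

Let $H_k,V_k$ be the truncations at degree $k$, and put $R=H_k^2V_k$. Then $R$ has the same Taylor polynomial of order $k$ as $f$. For small $\rho$ we therefore have $R>0$ on $B_\rho\setminus\{0\}$. It follows that $V_k\ge0$ on $B_\rho$ and, after a change of sign, that $H_k>0$ on the edge $\{\rho\}\times[-\rho,\rho]$.

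Since $H_k(0)=0$, for small $a>0$ the polynomial $H_k$ takes the value $a$ on every segment joining $0$ to this edge. So $(H_k-a)^2V_k$ has infinitely many minimizers on $B_\rho$, and its coefficients tend to those of $R$ as $a\to0$.

*Case 2: $f$ is homogeneous of degree $e$.* By strong stability, $f>0$ away from $0$. Since $\mu=\infty$, the Nullstellensatz gives a zero $\zeta\ne0$ of $\nabla f$ over $\mathcal N(\sqrt{-1})$. Euler's identity gives $f(\zeta)=0$, so the real and imaginary parts of $\zeta$ are linearly independent. To write down a perturbation, choose linear coordinates $w$ over $\mathcal N$ in which $\zeta=(1,\sqrt{-1},0,\dots,0)$. Put
$$q=w_1^2+w_2^2,\qquad\omega=\sum_{j\ge3}w_j^2.$$
Since $f$ and $\nabla f$ vanish at $\zeta$ and at its conjugate,
$$f=Aq^2+q\sum_{j\ge3}b_jw_j+\sum_{i,j\ge3}c_{ij}w_iw_j.\tag{6.2}$$
Here $e\ge4$, the polynomials $A$ and $b_j$ are forms in $w_1,w_2$ of degrees $e-4$ and $e-3$, and the $c_{ij}$ are forms in $w$ of degree $e-2$. Moreover, $A>0$ for $(w_1,w_2)\ne0$.

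Given $\theta>0$, choose an open box $\Omega$ about $0$ on which
$$\sum b_j^2\le\theta A,\qquad\Big|\sum c_{ij}w_iw_j\Big|\le\theta\omega/2.$$
Form $f_a$ by replacing $q$ with $q-a$ in (6.2) and adding $\theta\omega$. On $\Omega$ we have
$$\Big|(q-a)\sum b_jw_j\Big|\le|q-a|\sqrt{\theta A\omega}\le A(q-a)^2+\theta\omega/4,$$
so $f_a\ge0$ there. On $B_\rho\setminus\Omega$ the function $f$ has a positive lower bound, so $f_a\ge0$ there too when $a>0$ is small.

Finally, $f_a$ vanishes on the circle $q=a$, $\omega=0$. Choosing first $\theta$ and then $a$ small makes $\|f_a-f\|$ as small as we wish. $\square$

We do not know whether a finite Milnor number is necessary for stability of nonhomogeneous functions of three or more variables. For these, the exact criterion is Theorem 5.2.

In one variable over a real closed field, the order that decides minimality also decides stability. The last example shows that in $n$ variables the second order can be exponentially larger than the first.

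**Example 6.3.** Let $f=y_1^{2m}+\dots+y_n^{2m}$ with $m\ge2$. Condition (R1) holds at order $2m$. Since $\mu=(2m-1)^n$, the minimum is $k$-stable for $k>(2m-1)^n$.

It is not $k$-stable for $k<2m^n$. To see this, consider the following perturbation, of a type familiar from effective Łojasiewicz inequalities [7]:
$$f_a=\sum_{i<n}(y_i^m-ay_{i+1})^2+y_n^{2m},\qquad a>0.$$
The origin minimizes $f_a$. Along the curve $y_1=t$, $y_{i+1}=y_i^m/a$, the value of $f_a$ is a constant multiple of $t^{2m^n}$. So for $k<2m^n$, condition (2.1) fails however small $a$ is, and Theorem 5.2 excludes $k$-stability.

## REFERENCES

[1] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[2] G. Bookatz and K. Shamseddine, Calculus on a non-Archimedean field extension of the real numbers: inverse function theorem, intermediate value theorem and mean value theorem, *Contemp. Math.* 704 (2018), 49–67.

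[3] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[4] A. J. Engler and A. Prestel, *Valued Fields*, Springer, 2005.

[5] M. Furi and A. Vignoli, About well-posed optimization problems for functionals in metric spaces, *J. Optim. Theory Appl.* 5 (1970), 225–229.

[6] M. Gromov, Entropy, homology and semialgebraic geometry, *Astérisque* 145–146 (1987), 225–240.

[7] J. Kollár, An effective Łojasiewicz inequality for real polynomials, *Period. Math. Hungar.* 38 (1999), 213–221.

[8] T.-C. Kuo, On $C^0$-sufficiency of jets of potential functions, *Topology* 8 (1969), 167–171.

[9] K. Kuratowski, Sur les espaces complets, *Fund. Math.* 15 (1930), 301–309.

[10] T.-S. Pham, The local minimality of differentiable functions, arXiv:2602.13965 (2026).

[11] D. O. Plutenko, Quadratic programming over linearly ordered fields: decidability and attainment of optimal solutions, arXiv:2601.17969 (2026).

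[12] K. Shamseddine, Taylor's theorem, the inverse function theorem and the implicit function theorem for weakly locally uniformly differentiable functions on non-Archimedean spaces, *p-Adic Numbers Ultrametric Anal. Appl.* 13 (2021), 148–165.

[13] K. Shamseddine, On the analyticity of WLUD$^\infty$ functions of one variable and WLUD$^\infty$ functions of several variables in a complete non-Archimedean valued field, *Proc. Edinb. Math. Soc.* 65 (2022); arXiv:2108.12933.

[14] K. Shamseddine and M. Berz, Absolute and relative extrema, the mean value theorem and the inverse function theorem for analytic functions on a Levi-Civita field, *Contemp. Math.* 551 (2011), 257–268.

[15] K. Shamseddine and V. Zeidan, One-dimensional optimization on non-Archimedean fields, *J. Nonlinear Convex Anal.* 2 (2001), 351–361.

[16] K. Shamseddine and V. Zeidan, Constrained second order optimization on non-Archimedean fields, *Indag. Math. (N.S.)* 14 (2003), 81–101.

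[17] J.-C. Tougeron, Idéaux de fonctions différentiables I, *Ann. Inst. Fourier* 18 (1968), 177–240.
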